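# Smoothed Analysis of Gradient Descent with Gaussian Processes: Strict Local Minima in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long gradient descent takes to locate a local minimum of a smooth non-convex function on $\mathbb R^d$. In the worst case, the time is exponential both in the dimension and in the number of digits requested. We show that this behavior does not survive a small random perturbation of the objective. Add $\sigma$ times a Matérn Gaussian process of smoothness $\nu\in(2,3)$ to any smooth function that is bounded below. With probability $1-\delta$, gradient descent from any fixed starting point, with a small constant step size $\gamma$, comes within distance $\varepsilon$ of a non-degenerate local minimum after $d^{O(\log\log d)}(\gamma\sigma\delta)^{-O(1)}\log(1/\varepsilon)$ iterations. For $\nu\ge3$, the bound is quasi-polynomial. No convexity, coercivity or strict saddle property is assumed, and no noise is injected into the iterates. The main step is a recursion over scales, which shows that an algorithm with few gradient queries cannot find an approximate critical point with many small Hessian eigenvalues.

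## 1 Introduction

Gradient descent (GD) is routinely used to find local minima, but worst-case theory does not support this use. The number of queries needed to reach a gradient of norm $\varepsilon$ is polynomial in $1/\varepsilon$ (Vavasis, 1993; Carmon et al., 2020), and the corresponding search problem is PLS-complete (Hollender & Zampetakis, 2023). Even when all saddle points are strict, randomly initialized GD can need $e^{\Omega(d)}$ steps to get past them (Du et al., 2017).

Smoothed analysis (Spielman & Teng, 2004) asks whether such examples persist when the input is slightly perturbed. For the discrete PLS-complete problem of local max-cut, they do not. Local search terminates in smoothed quasi-polynomial time (Etscheid & Röglin, 2017), and in polynomial time on complete graphs (Angel et al., 2017). We ask the same question in the continuous setting: *does GD still need exponential time on a randomly perturbed smooth objective?* To our knowledge, this was open even in the average case, where the objective is just a Gaussian process (GP) sample path. There are three obstacles.

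| | Objective | Algorithm | Guarantee | Iterations |
|---|---|---|---|---|
| Lee et al. (2016) | strict saddles | GD, random start | avoids saddles | no bound |
| Du et al. (2017) | strict saddles | GD, random start | lower bound | $e^{\Omega(d)}$ |
| Jin et al. (2017) | smooth | GD with added noise | $\varepsilon$-second-order stationary | $\widetilde O(\varepsilon^{-2})$ |
| Theorem 4.9, $2<\nu<3$ | smooth + GP | GD | $\varepsilon$-close to a local minimum | $d^{O(\log\log d)}\log\frac1\varepsilon$ |
| Theorem 4.9, $\nu\ge3$ | smooth + GP | GD | $\varepsilon$-close to a local minimum | $e^{\mathrm{polylog}(d)}\log\frac1\varepsilon$ |

*Table 1. Dependence on $d$ and $\varepsilon$. In the last two rows, $\gamma$, $\sigma$ and $\delta$ are inverse polynomial in $d$.*

**Problem one: too many critical points.** By Sard's theorem, a generic perturbation makes every critical point non-degenerate. Quantitative versions (Yomdin & Comte, 2004) cover the whole domain and lose a factor exponential in $d$. We need a statement about only the points that GD visits, and those points depend on the perturbation.

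**Problem two: chains of saddles.** GD may pass many saddles in succession. Passing one can squeeze the iterate toward the stable manifold of the next, so a random starting point is not enough.

**Problem three: an unbounded domain.** A stationary GP on $\mathbb R^d$ is unbounded below and has an unbounded Hessian. The usual descent argument applies only after the iterates have been confined.

**Contributions.** We answer the question above in the negative, with the bounds in Table 1. Our main tool is a local estimate for the probability of meeting an almost degenerate critical point in unexplored territory. If the Hessian has $m$ small eigenvalues at one scale, then it has only about $\sqrt m$ at the next, so $O(\log\log d)$ scales remove the exponential loss. We also show that the perturbation gives GD fresh randomness at every saddle. The bound is almost polynomial in $d$. We do not prove a polynomial bound.

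**Outline.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the steps of the analysis and then the main result. Appendix A discusses limitations, and Appendices B–F contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $B(x,r)$ for a closed ball. Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $\nu$. Unnumbered constants may change from line to line. Throughout, $d\ge3$.

## 2 Related Work

Lee et al. (2016) showed that randomly initialized GD almost surely does not converge to a strict saddle. Ge et al. (2015) and Jin et al. (2017) obtained polynomial rates by adding noise to the iterates. To pass from approximate stationarity to a local minimum, these works assume a quantitative strict saddle property. We prove such a property along the trajectory. Our treatment of saddles uses the two-trajectory coupling of Jin et al. (2017). Smoothed guarantees are also known for structured problems, such as low-rank semidefinite programs (Bhojanapalli et al., 2018).

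Critical points of Gaussian landscapes have been counted with the Kac–Rice formula (Fyodorov, 2004; Auffinger et al., 2013), and our local estimate is a volume argument of the same kind. Such counts do not say which point an algorithm reaches. Benning & Döring (2024) describe gradient methods on GPs for a fixed number of steps as $d\to\infty$. Wu et al. (2023) study the quality of local solutions on GP sample paths experimentally, and prove stationarity rates for local Bayesian optimization.

Flynn et al. (2026) confine the states of a GP dynamical system on an unbounded space by combining chaining, the Borell–Tsirelson–Ibragimov–Sudakov (BTIS) inequality and an induction over time. We use this technique in Section 4.1. Lemma 4.3 is a form of local nondeterminism (Pitt, 1978) with explicit dependence on $d$. Lemma C.1 is an eigenvalue overcrowding estimate of a known type (Aizenman et al., 2017; Nguyen, 2018), for which we include a short proof.

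## 3 Preliminaries

### 3.1 Modeling Assumptions

The objective is $f=f_0+\sigma\xi$. The function $f_0$ and the starting point $x_0$ are fixed before $\xi$ is drawn.

**Assumption 3.1.** For some $L\ge\sigma>0$, we have $f_0(x_0)-\inf f_0\le L$, $\|\nabla^2f_0\|\le L$ everywhere, and $\nabla^2f_0$ is $L$-Lipschitz.

The perturbation $\xi$ is the centered Matérn GP on $\mathbb R^d$ with smoothness $\nu>2$, unit variance and unit lengthscale. Its spectral density is
$$S(\omega)=c_{d,\nu}\,(2\nu+\|\omega\|^2)^{-\mu},\qquad \mu:=\nu+\frac d2,\qquad c_{d,\nu}:=\frac{\Gamma(\mu)(2\nu)^\nu}{\Gamma(\nu)\pi^{d/2}} .$$
We take the version with $C^2$ sample paths. The common choice $\nu=5/2$ is included. Define
$$\alpha:=\begin{cases}\nu-2&\text{if }\nu<3,\\ 1/2&\text{if }\nu\ge3,\end{cases}\qquad\qquad q:=\frac{\nu-2}{\alpha}.$$
Thus $q=1$ if $\nu<3$, and $q\ge2$ otherwise.

### 3.2 Gradient Descent

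The iterates are $x_{t+1}=x_t-\gamma g_t$, where $g_t:=\nabla f(x_t)$. Fix a failure probability $\delta\in(0,1/2]$.

**Assumption 3.2.** The step size satisfies $1/\gamma\ge C_0\,(L+\sigma d\log(1/\delta))$, where $C_0\ge2$ is a sufficiently large constant.

Replacing $(f,L,\gamma)$ by $(f/\sigma,L/\sigma,\gamma\sigma)$ leaves the iterates unchanged, and $\xi$ is stationary. In all lemmas and proofs we therefore take $\sigma=1$, $L\ge1$ and $x_0=0$.

### 3.3 Query Algorithms

A *query algorithm* chooses each point $x_t$ as a measurable function of $g_0,\dots,g_{t-1}$. A random time $T$ is *predictable* if the event $\{T=t\}$ is determined by $g_0,\dots,g_{t-1}$. We use the standard fact that a GP conditioned on adaptively chosen linear observations has the same law as if the query points had been fixed in advance.

## 4 Convergence Analysis

We fix a budget of $n\ge4d$ iterations and show that GD reaches the basin of a non-degenerate minimum within that budget. All thresholds below depend on $n$, which is chosen last.

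The analysis has three parts. First, we confine the iterates to a ball on which $f$ is regular. Second, we show that no iterate has both a very small gradient and a nearly singular Hessian. Third, we bound the time spent near each saddle.

### 4.1 Confining the Iterates

Put $Q:=C_1\sqrt{d\log n}$, where $C_1\ge1$ is sufficiently large. Let $\mathcal G$ be the event that the following hold on $B(0,2n)$:

- $|\xi|$, $\|\nabla\xi\|$ and $\|\nabla^2\xi\|$ are at most $Q$;
- $\|\nabla^2\xi(x)-\nabla^2\xi(y)\|\le Qr^\alpha$ whenever $\|x-y\|\le r$ and $r\in[1/n,1]$.

**Lemma 4.1.** $\mathbb P(\mathcal G^c)\le n^{-3}$.

The radius enters $Q$ only through a logarithm, so the ball can be large enough to contain the whole run.

**Lemma 4.2.** Suppose that $2\gamma(L+Q)\le1$. On $\mathcal G$, for all $t\le n$,
$$\|x_{t+1}\|\le t+1,\qquad f(x_{t+1})\le f(x_t)-\tfrac\gamma2\|g_t\|^2,\qquad \|g_{t+1}\|\ge\tfrac12\|g_t\| .$$
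Moreover, for every $\eta>0$, at most $2/(\gamma\eta)^2$ indices $t\le n$ have $\|g_t\|>\eta$.

Both lemmas are proved in Appendix B.

### 4.2 Fresh Randomness at Every Scale

The next lemma extracts from $\xi$ a component that cannot be observed from a distance. Let $G$ denote a symmetric Gaussian matrix with independent centered entries on and above the diagonal, of variance $2$ on the diagonal and $1$ elsewhere.

**Lemma 4.3.** There is a constant $C_2\ge3$ with the following property. For every $\ell\in[1/n,1]$, the process $\xi$ can be realized as a sum $\xi'+\zeta$ of independent centered stationary GPs such that:

1. The covariance of $\zeta$ vanishes at distances greater than $\ell$.
2. For each $y$, the gradient $\nabla\zeta(y)\sim\mathcal N(0,s^2I)$ is independent of $\nabla^2\zeta(y)$. The latter has the law of $a(G+ZI)$, with $Z\sim\mathcal N(0,1)$ independent of $G$. Here $s\ge d^{-C_2}\ell^{\nu-1}$ and $a\ge d^{-C_2}\ell^{\nu-2}$.
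3. With probability at least $1-n^{-3}$, we have $\|\nabla^2\zeta\|\le Q\ell^\alpha$ on $B(0,2n)$.

The proof is in Appendix B.3.

### 4.3 Bounding the Probability of a Flat Point

Set $P:=200\,Qd^{C_2}$ and $r_0:=L^{-1/(1-\alpha)}$. To a curvature threshold $\lambda$ we attach a radius, a gradient threshold and a loss factor:
$$\rho(\lambda):=(\lambda/P)^{1/\alpha},\qquad \eta(\lambda):=\lambda\rho(\lambda)/P,\qquad \Theta(\lambda):=P^3(P/\lambda)^{q-1}.$$
Call $\lambda\in(0,1]$ *admissible* if $1/n\le\rho(\lambda)\le r_0/10$. Note that $Lr\le r^\alpha$ for $r\le r_0$. Hence, on $\mathcal G$, for admissible $\lambda$ and $x,y\in B(0,2n)$,
$$\|x-y\|\le10\rho(\lambda)\quad\Longrightarrow\quad\|\nabla^2f(x)-\nabla^2f(y)\|\le\frac{20Q\lambda}{P}\le\frac{\lambda}{10d}.\tag{1}$$

Let $\mathrm{cr}_\lambda(y)$, the *corank* at threshold $\lambda$, be the number of eigenvalues of $\nabla^2f(y)$ in $[-\lambda,\lambda]$. We say that $y$ is *$(\lambda,k)$-flat* if $\|\nabla f(y)\|\le\eta(\lambda)$ and $\mathrm{cr}_\lambda(y)\ge k$.

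**Lemma 4.4.** Let $\lambda\le\Lambda$ be admissible, let $m,k\ge1$ be integers, and put $\ell=\rho(\Lambda)$ and $\Theta=\Theta(\Lambda)$. Consider any query algorithm and any predictable time $T$. Let $D$ be the event that $T\le n$, $\|x_T\|\le n$, and some $y\in B(x_T,3\ell)$ satisfies both of the following:

- $y$ is at distance greater than $2\ell$ from $x_0,\dots,x_{T-1}$;
- $y$ is $(\lambda,k)$-flat but not $(\Lambda,m)$-flat.

Then
$$\mathbb P(D\cap\mathcal G)\le\Theta^{m}\,(\Theta\lambda/\Lambda)^{k(k+1)/2}+n^{-3}.$$

The proof is in Appendix C. The first factor is the cost of searching the ball. Its exponent is $m$ rather than $d$, because a small gradient determines the position in all but $m$ directions. The second factor is the probability that fresh noise leaves $k$ eigenvalues near zero.

### 4.4 Bounding the Corank

The cost in Lemma 4.4 is linear in $m$, while the gain is quadratic in $k$. We exploit this repeatedly. Let $J:=\lceil\log_2\log_2d\rceil$ and
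$$\Lambda_0:=(r_0/10)^\alpha,\qquad\Theta_j:=\Theta(\Lambda_j),\qquad\Lambda_{j+1}:=\Lambda_j/\Theta_j^2,$$
$$w:=\frac{\log n}{\log\Theta_0},\qquad m_j:=\big\lceil4(1+\sqrt w)\,d^{2^{-j}}\big\rceil .$$
Then $m_0>d$ and $m_J\le9(1+\sqrt w)$.

**Lemma 4.5.** Suppose that $\Lambda_J$ is admissible. For any query algorithm, the probability that $\mathcal G$ holds, $x_0,\dots,x_n\in B(0,n)$, and one of these points is $(\Lambda_J,m_J)$-flat is at most $1/n$.

The proof is in Appendix D.1.

### 4.5 Ruling Out Degenerate Iterates

We next reduce the corank to zero. A union bound over all $n$ iterates would be circular. It would force $\lambda<1/n$, and GD may need more than $1/\lambda$ steps at curvature $\lambda$.

Instead, we cover the trajectory by balls and apply Lemma 4.4 twice. The first application shows that most balls yield a definite decrease in $f$, so there are few balls. The second is a union bound over those balls. Define
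$$U(\lambda):=\frac{2}{(\gamma\eta(\lambda))^2},\qquad\lambda_1:=\delta\Lambda_J\Theta_J^{-2m_J-2},\qquad N:=2\lceil U(\lambda_1)\rceil+2,$$
$$\lambda_2:=\frac{\lambda_1}{N},\qquad K:=\Big\lceil\frac{4(\nu+4)\log n}{\gamma\lambda_2}\Big\rceil .$$
We require the budget to satisfy
$$2\gamma(L+Q)\le1\qquad\text{and}\qquad n\ge U(\lambda_2)(K+1).\tag{2}$$
Since $\gamma\eta(\lambda_2)\le1/5$, this gives $n\ge10/(\gamma\eta(\lambda_2))$. In particular, $n$ is at least $10P/\delta$, $2/(\gamma\lambda_2)$ and $1/\rho(\lambda_2)$. Hence $\Lambda_0,\dots,\Lambda_J,\lambda_1,\lambda_2$ are all admissible.

**Lemma 4.6.** Under (2), the probability that $\mathcal G$ holds and one of the GD iterates $x_0,\dots,x_n$ is $(\lambda_2,1)$-flat is at most $1/n+\delta/10$.

The proof is in Appendix D.2.

### 4.6 Bounding the Time Spent at Saddles

Because $f$ decreases along the run, an iterate whose gradient is not too small has a neighborhood that no other iterate enters. The randomness in that neighborhood acts as a single random kick.

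For $1\le t\le n-K$, let $W_t$ be the event that all of the following hold:

- $\mathcal G$ holds and $\|g_{t-1}\|>\eta(\lambda_2)$;
- $\|g_t\|,\dots,\|g_{t+K}\|\le\eta(\lambda_2)$;
- $\mathrm{cr}_{\lambda_2}(x_t)=0$, and $\nabla^2f(x_t)$ has a negative eigenvalue.

**Lemma 4.7.** Under (2), $\mathbb P(W_t)\le n^{-3}$.

The proof is in Appendix E.

### 4.7 Main Result

It remains to find a budget that satisfies (2). One exists because $m_J$ grows only like $\sqrt{\log n}$.

**Lemma 4.8.** Under Assumption 3.2, some integer $n\ge4d$ satisfies both (2) and the bound (3) below.

**Theorem 4.9.** Let $\nu>2$, and suppose that Assumptions 3.1 and 3.2 hold. There is a deterministic integer
$$n\le\begin{cases}d^{\,C\log\log d}\,(\gamma\sigma\delta)^{-C}&\text{if }2<\nu<3,\\[2pt](\gamma\sigma\delta)^{-C(\log d)^C}&\text{if }\nu\ge3,\end{cases}\tag{3}$$
such that, with probability at least $1-\delta$, GD on $f=f_0+\sigma\xi$ converges to a point $x^\star$ with
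$$\nabla f(x^\star)=0,\qquad\gamma\nabla^2f(x^\star)\succeq\frac1nI,\qquad\|x_t-x^\star\|\le e^{1-t/n}\ \text{ for all }t\ge n .$$

Thus $n(1+\log(1/\varepsilon))$ iterations bring GD within distance $\varepsilon\le1$ of a strict local minimum. For $\nu<3$ and the largest permitted step size, $n$ is $d^{O(\log\log d)}$ times a polynomial in $L/\sigma$ and $1/\delta$. Both statements are proved in Appendix F.

### 4.8 Specialization to Gaussian Process Sample Paths

Taking $f_0=0$ gives an average-case guarantee on all of $\mathbb R^d$, together with the depth of the minimum that is found.

**Corollary 4.10.** Let $f=\xi$ and $L=\sigma=1$, and suppose that Assumption 3.2 holds. With probability at least $1-\delta$, the conclusions of Theorem 4.9 hold and
$$-Q\le\xi(x^\star)\le\xi(x_0)-\frac{\|\nabla\xi(x_0)\|^2}{4Q}.$$

Here $\xi(x_0)$ is standard Gaussian, and $\|\nabla\xi(x_0)\|^2$ has the law of $\frac{\nu}{\nu-1}\chi^2_d$. For inverse polynomial $\gamma$ and $\delta$, GD therefore converges with high probability to a minimum of depth $\sqrt d$, up to polylogarithmic factors.

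## 5 Conclusion

The exponential worst-case behavior of gradient descent disappears under an inverse polynomial Matérn perturbation. Plain GD then converges linearly to a non-degenerate local minimum, on a time scale that is almost polynomial in the dimension for $2<\nu<3$ and quasi-polynomial for $\nu\ge3$.

## A Discussion

**Polynomial time.** For $\nu<3$, each of the $J$ scales costs a fixed power of $d$, which produces the exponent $\log\log d$. We do not know whether this exponent is necessary.

**Other perturbations.** The proof relies on the finite-range components in Lemma 4.3. Random linear tilts and squared exponential GPs have no such components, and our result does not cover them.

**What is found.** As usual in smoothed analysis, $x^\star$ solves the perturbed problem. For the original objective, the event $\mathcal G$ gives $\|\nabla f_0(x^\star)\|\le\sigma Q$ and $\nabla^2f_0(x^\star)\succeq-\sigma QI$. The analysis assumes exact gradients and exact arithmetic.

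## B Regularity and Decomposition of the Perturbation

### B.1 Proof of Lemma 4.1

Let $X$ be a centered GP with continuous paths and variances at most $v^2$. Let $\mathsf N(\epsilon)$ be the covering number of its index set in the $L^2$ distance. Dudley's bound and the BTIS inequality (see van Handel, 2016) state that
$$\mathbb E\sup X\le12\int_0^{2v}\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon,\qquad\mathbb P(\sup X\ge\mathbb E\sup X+u)\le e^{-u^2/(2v^2)} .$$
Suppose that the index set lies in a ball of radius $5n$ in $\mathbb R^{3d}$, that $\mathbb E(X_p-X_{p'})^2\le C\|p-p'\|^{2\alpha}$, and that $1/n\le v\le C$. Then $\log\mathsf N(\epsilon)\le Cd\log(Cn/\epsilon)$. Applying both inequalities to $\pm X$ gives
$$\mathbb P\big(\sup|X|>Cv\sqrt{d\log n}\big)\le n^{-5}.\tag{4}$$

Let $\omega$ have density $S$, which is a multivariate Student density with $2\nu$ degrees of freedom. The norm $R$ of its projection onto any fixed plane has a law that does not depend on $d$, with density at most $Ct^{-2\nu-1}$. For a unit vector $u$ and $r=\|x-y\|$,
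$$\mathbb E\big(u^\top(\nabla^2\xi(x)-\nabla^2\xi(y))u\big)^2=2\,\mathbb E\big[\langle\omega,u\rangle^4(1-\cos\langle\omega,x-y\rangle)\big]\le4\,\mathbb E\big[R^4\min(1,R^2r^2)\big]\le Cr^{2\alpha}.\tag{5}$$
For $\nu<3$, the last step follows by splitting the integral at $1/r$. For $\nu\ge3$, use $\min(1,R^2r^2)\le Rr$ and $\mathbb ER^5<\infty$.

Since $\mathbb ER^4\le C$, the processes $\xi(x)$, $u^\top\nabla\xi(x)$ and $u^\top\nabla^2\xi(x)u$ have variance at most $C$ and satisfy the increment condition in $(x,u)$. Apply (4) to each of them. For each dyadic $r\in[1/n,1]$, also apply (4) with $v=Cr^\alpha$ to $u^\top(\nabla^2\xi(x)-\nabla^2\xi(y))u$, indexed by the triples $(x,y,u)$ with $\|x-y\|\le r$. A union bound over these at most $n^2$ events proves the lemma. ∎

### B.2 Proof of Lemma 4.2

On $\mathcal G$, throughout $B(0,2n)$,
$$\|\nabla^2f\|\le L+Q\le\frac1{2\gamma},\qquad f\ge f(x_0)-L-2Q\ge f(x_0)-\frac1\gamma .$$
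Suppose inductively that $\|x_t\|\le t\le n$ and $f(x_t)\le f(x_0)$. Evaluating $f$ at distance $2$ from $x_t$ in the direction $-g_t$ gives $-1/\gamma\le-2\|g_t\|+1/\gamma$. Hence $\gamma\|g_t\|\le1$ and $\|x_{t+1}\|\le t+1$.

The step therefore stays in $B(0,2n)$. The Hessian bound gives the other two inequalities, and the induction continues. Summing the decreases gives $\frac\gamma2\sum_{t\le n}\|g_t\|^2\le1/\gamma$, which proves the last claim. ∎

### B.3 Proof of Lemma 4.3

Let $\mathsf J_\mu$ be the Bessel function of the first kind. We use three classical facts.

- The Fourier transform of $(1-\|x\|^2)_+^\nu$ on $\mathbb R^d$ is a constant multiple of $\|\omega\|^{-\mu}\mathsf J_\mu(\|\omega\|)$ (Stein & Weiss, 1971, Chapter IV).
- For $t\ge0$, $|\mathsf J_\mu(t)|\le\min\{1,(t/2)^\mu/\Gamma(\mu+1)\}$ (DLMF, §10.14).
- For $0\le\kappa<\mu$, the Weber–Schafheitlin formula (DLMF, §10.22) gives
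$$\int_0^\infty\frac{\mathsf J_\mu(t)^2}{t^{2\kappa+1}}\,dt=\frac{\Gamma(2\kappa+1)\,\Gamma(\mu-\kappa)}{2^{2\kappa+1}\,\Gamma(\kappa+1)^2\,\Gamma(\mu+\kappa+1)}.\tag{6}$$

Define
$$S_\ell(\omega):=e^{-1}c_{d,\nu}\,\|\omega\|^{-2\mu}\,\mathsf J_\mu(\ell\|\omega\|/2)^2 .$$
We claim that $S_\ell\le S$. If $\|\omega\|^2\ge2\nu\mu$, this follows from $|\mathsf J_\mu|\le1$ and $(1+1/\mu)^\mu\le e$. Otherwise $2\nu+\|\omega\|^2\le2\nu(\mu+1)\le2\mu^2$. Using $\Gamma(\mu+1)\ge(\mu/e)^\mu$ and $\ell\le1$, we then get
$$\|\omega\|^{-2\mu}\mathsf J_\mu(\ell\|\omega\|/2)^2\le\Big(\frac{e^2}{16\mu^2}\Big)^\mu\le(2\mu^2)^{-\mu}\le(2\nu+\|\omega\|^2)^{-\mu}.$$
Take $\zeta$ and $\xi'$ independent, with spectral densities $S_\ell$ and $S-S_\ell$. Both inherit the variance and increment bounds of Appendix B.1, and both have $C^2$ versions.

*Item 1.* The covariance of $\zeta$ is a multiple of the self-convolution of a function supported in $B(0,\ell/2)$.

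*Item 2.* Since $S_\ell$ is radial, its third moments vanish, so the gradient and the Hessian at one point are independent. Its second moments are $s^2\delta_{ij}$, and its fourth moments are $a^2(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$, where
$$ds^2=\int\|\omega\|^2S_\ell,\qquad d(d+2)a^2=\int\|\omega\|^4S_\ell .$$
These are the claimed covariances.

The product of $c_{d,\nu}$ and the area of the unit sphere is $2(2\nu)^\nu\Gamma(\mu)/(\Gamma(\nu)\Gamma(d/2))\ge c$. For $j\in\{1,2\}$ and $\kappa=\nu-j$, polar coordinates and (6) therefore give
$$\int\|\omega\|^{2j}S_\ell\ge c\,\ell^{2\kappa}\,\frac{\Gamma(\mu-\kappa)}{\Gamma(\mu+\kappa+1)}\ge c\,\ell^{2\kappa}(\mu+\kappa+1)^{-2\kappa-1}.$$
This yields the lower bounds on $s$ and $a$.

*Item 3.* The values of $u^\top\nabla^2\zeta\,u$ at two points at distance $2\ell$ are independent. By (5), each has variance at most $C\ell^{2\alpha}$. Now apply (4). ∎

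## C The Probability of a Flat Point

### C.1 Small Eigenvalues of a Perturbed Matrix

**Lemma C.1.** For any fixed symmetric matrix $A$, the probability that $X=A+aG$ has at least $k$ eigenvalues in $[-\lambda,\lambda]$ is at most $(d^3\lambda/a)^{k(k+1)/2}$.

*Proof.* On this event there is a $d\times k$ matrix $Y$ with orthonormal columns and $\|XY\|\le\lambda$. Choose a set $\mathcal I$ of $k$ rows that maximizes $|\det Y_{\mathcal I}|$, and put $V=YY_{\mathcal I}^{-1}$. By Cramer's rule, all entries of $V$ lie in $[-1,1]$. Since $\|Y_{\mathcal I}^{-1}\|=\|V\|$, we obtain
$$V_{\mathcal I}=I,\qquad\|V\|\le d,\qquad\|XV\|\le d\lambda.\tag{7}$$

Now fix $\mathcal I$ and condition on the entries of $X$ outside the block $\mathcal I\times\mathcal I$. Suppose that two symmetric completions $X$ and $X'$ satisfy (7), with matrices $V$ and $V'$. The difference of their blocks equals $V'^\top(X-X')V$, which has norm at most $2d^2\lambda$.

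So (7) confines each of the $k(k+1)/2$ independent entries of the block to a fixed interval of length $2d^2\lambda$. Each entry falls in its interval with probability at most $d^2\lambda/a$. There are at most $d^k$ choices of $\mathcal I$, and the claim follows. ∎

### C.2 Proof of Lemma 4.4

Apply Lemma 4.3 at scale $\ell$, and write $f=F+\zeta$ with $F=f_0+\xi'$. Let $\mathcal G'$ be the intersection of $\mathcal G$ with the event in item 3. It suffices to bound $\mathbb P(D\cap\mathcal G')$ by the first term in the lemma.

On $\{T\le n\}$, put
$$\mathcal B=B(x_T,4\ell),\qquad A=\nabla^2F(x_T),\qquad M=A+\Lambda\Pi,$$
where $\Pi$ is the spectral projection of $A$ for the interval $[-\Lambda/2,\Lambda/2]$. Then
$$\|M^{-1}\|\le2/\Lambda,\qquad\|AM^{-1}\|\le1,\qquad\|\Pi M\|\le3\Lambda/2 .$$
Let $\mathcal H$ be the $\sigma$-algebra generated by $F$, $T$ and $g_0,\dots,g_{T-1}$. Let $\mathcal R\in\mathcal H$ be the event that $T\le n$, $\operatorname{rank}\Pi\le m-1$, and $\|\nabla^2F-A\|\le\Lambda/(8d)$ on $\mathcal B$.

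**Step 1: $D\cap\mathcal G'\subseteq\mathcal R$.** We have $Q\ell^\alpha\le\Lambda/(200d)$. Together with (1), this shows that on $D\cap\mathcal G'$ both $\nabla^2f$ and $\nabla^2F$ are within $\Lambda/(8d)$ of $A$ throughout $\mathcal B$.

The point $y$ in the definition of $D$ has $\|\nabla f(y)\|\le\eta(\lambda)\le\eta(\Lambda)$ and is not $(\Lambda,m)$-flat. Hence $\mathrm{cr}_\Lambda(y)\le m-1$. Weyl's inequality gives $\operatorname{rank}\Pi\le m-1$.

**Step 2: one flat point produces a set of definite volume.** Put $\tau=d\,\eta(\lambda)$ and $\tau'=(1+2/d)\tau$. Let $\mathcal V$ be the set of $z\in\mathcal B$ such that
$$\min_{t<T}\|z-x_t\|>\ell,\qquad\|\nabla f(z)\|\le\tau',\qquad\mathrm{cr}_{2\lambda}(z)\ge k .$$
On $D\cap\mathcal G'$, consider any $z$ in the ellipsoid $y+M^{-1}B(0,\tau)$. Then $\|z-y\|\le2\tau/\Lambda\le\rho(\lambda)\le\ell$. So $z\in\mathcal B$, the first condition holds, and the third follows from (1). For the second,
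$$\|\nabla f(z)\|\le\|\nabla f(y)\|+\|A(z-y)\|+\frac{\Lambda}{8d}\|z-y\|\le\frac\tau d+\tau+\frac{\tau}{4d}\le\tau' .$$
The ellipsoid is therefore contained in $\mathcal V$, and
$$|\det M|\operatorname{vol}(\mathcal V)\ge\operatorname{vol}B(0,\tau)\ge e^{-2}\operatorname{vol}B(0,\tau').\tag{8}$$

**Step 3: the expected volume is small.** Let $z$ be at distance greater than $\ell$ from all earlier queries. The derivatives of $\zeta$ at $z$ are uncorrelated with the observed gradients of $\zeta$. Given $\mathcal H$, they therefore have the law in item 2 of Lemma 4.3.

Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$. By Lemma C.1, applied conditionally on $Z$, and Fubini's theorem,
$$\mathbb E[\operatorname{vol}(\mathcal V)\mid\mathcal H]\le\Big(\frac{2d^3\lambda}{a}\Big)^{k(k+1)/2}\int_{B(0,\tau')}\int_{\mathcal B}\phi_s(u-\nabla F(z))\,dz\,du .\tag{9}$$

To bound the inner integral on $\mathcal R$, define $\Psi(z)=\nabla F(z)+\Lambda\Pi(z-x_T)$. Its Jacobian satisfies $\|\Psi'(z)M^{-1}-I\|\le1/(4d)$ on the convex set $\mathcal B$. Hence $\Psi$ is injective there, and $|\det\Psi'|\ge\frac34|\det M|$. Moreover, $(I-\Pi)\Psi=(I-\Pi)\nabla F$. The map $\Pi\Psi$ is $2\Lambda$-Lipschitz, so it takes values in a ball of radius $8\Lambda\ell$ in the range of $\Pi$.

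Factor $\phi_s$ over the range and the kernel of $\Pi$, and bound the first factor by its maximum. After the change of variables $z\mapsto\Psi(z)$, the second factor integrates to at most one. This gives
$$\int_{\mathcal B}\phi_s(u-\nabla F(z))\,dz\le\frac{4}{3|\det M|}\Big(\frac{16\Lambda\ell}{\sqrt{2\pi}\,s}\Big)^{\operatorname{rank}\Pi}.\tag{10}$$

**Step 4: conclusion.** By definition, $\Theta=P^2\Lambda\ell^{2-\nu}$. The lower bounds on $s$ and $a$ show that the base in (10) is at most $\Theta$, and that $2d^3\lambda/a\le\Theta\lambda/\Lambda$. The matrix $M$ is $\mathcal H$-measurable. By (8)–(10) and Markov's inequality,
$$\mathbb P(D\cap\mathcal G')\le\tfrac43e^2\,\Theta^{m-1}(\Theta\lambda/\Lambda)^{k(k+1)/2}.$$
Finally, $\frac43e^2\le\Theta$. ∎

## D Non-Degeneracy Along the Trajectory

### D.1 Proof of Lemma 4.5

No point is $(\Lambda_0,m_0)$-flat, because $m_0>d$. Suppose that a queried point $y$ is $(\Lambda_J,m_J)$-flat. Then for some $j<J$ it is $(\Lambda_{j+1},m_{j+1})$-flat but not $(\Lambda_j,m_j)$-flat. Let $t$ be the first index with $\|x_t-y\|\le3\rho(\Lambda_j)$. The event $D$ of Lemma 4.4 then occurs for these parameters and the constant time $t$.

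The definition of $m_j$ gives
$$\tfrac12m_{j+1}^2\ge8(1+\sqrt w)^2d^{2^{-j}}\ge m_j+3w .$$
Also $\Theta_j\Lambda_{j+1}/\Lambda_j=1/\Theta_j$ and $\Theta_j\ge\Theta_0$. Each pair $(j,t)$ therefore contributes at most $\Theta_j^{-3w}+n^{-3}\le2n^{-3}$. The total is at most $2J(n+1)n^{-3}\le1/n$. ∎

### D.2 Proof of Lemma 4.6

We first show that GD cannot leave a non-degenerate point while its gradients stay small.

**Lemma D.1.** Suppose that (2) and $\mathcal G$ hold, $\lambda$ is admissible, and $t\le t'\le n$. If $\mathrm{cr}_\lambda(x_t)=0$ and $\|g_t\|,\dots,\|g_{t'}\|\le\eta(\lambda)$, then $x_t,\dots,x_{t'+1}\in B(x_t,\rho(\lambda))$.

*Proof.* Suppose that $x_u$ lies in this ball, with $t\le u\le t'$. By (1), $2\eta(\lambda)\ge\|g_u-g_t\|\ge\frac\lambda2\|x_u-x_t\|$. Therefore
$$\|x_{u+1}-x_t\|\le4\eta(\lambda)/\lambda+\gamma\eta(\lambda)\le5\rho(\lambda)/P\le\rho(\lambda),$$
and the claim follows by induction. ∎

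Write $\Lambda=\Lambda_J$, $\Theta=\Theta_J$, $m=m_J$ and $\ell=\rho(\Lambda)$. Let $\mathcal E$ be the event that $\mathcal G$ holds and none of $x_0,\dots,x_n$ is $(\Lambda,m)$-flat. By Lemmas 4.2 and 4.5, $\mathbb P(\mathcal G\setminus\mathcal E)\le1/n$.

**Step 1: centers.** Let $T_1=0$. Let $T_{i+1}$ be the first $t\le n$ for which $x_t$ is at distance greater than $\ell$ from all of $x_{T_1},\dots,x_{T_i}$, and set $T_{i+1}=\infty$ if there is none. These times are predictable. We call the points $x_{T_i}$ *centers*.

For $\lambda\in\{\lambda_1,\lambda_2\}$, let $D_i(\lambda)$ be the event $D$ of Lemma 4.4 with $T=T_i$ and $k=1$. Since $\lambda\ge1/n$ and $\Lambda\le1$,
$$\mathbb P(D_i(\lambda)\cap\mathcal G)\le2\Theta^{m+1}\lambda/\Lambda.\tag{11}$$

On $\mathcal E$, assign each $(\lambda,1)$-flat iterate $y$ to the first center $x_{T_i}$ within distance $3\ell$ of it. Every iterate before time $T_i$ is within $\ell$ of an earlier center, and so is at distance greater than $2\ell$ from $y$. Hence $D_i(\lambda)$ occurs. If $y$ is itself the $i'$-th center, then $i\le i'$.

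**Step 2: at most $\Theta^m$ flat centers are assigned to any one center.** Let $y$ be one of them. Let $\Pi$ be the spectral projection of $H=\nabla^2f(y)$ for $[-\Lambda,\Lambda]$. On $\mathcal E$, its rank is less than $m$.

If $v$ is the difference of two such centers, then $\|v\|>\ell$, and (1) gives
$$\|Hv\|\le2\eta(\Lambda)+\frac{\Lambda}{10d}\|v\|\le\frac\Lambda2\|v\| .$$
Thus $\|(I-\Pi)v\|\le\|v\|/2$, and so $\|\Pi v\|>\ell/2$. The projected centers are $\ell/2$-separated in a ball of radius $3\ell$ and dimension less than $m$. There are at most $13^m\le\Theta^m$ of them.

**Step 3: there are few centers.** Let $Y$ be the number of $(\lambda_1,1)$-flat centers with index at most $N$. By Steps 1 and 2,
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le2N\Theta^{2m+1}\lambda_1/\Lambda=2N\delta/\Theta .$$
Hence $\mathbb P(\mathcal E,\ Y\ge N/2)\le4\delta/\Theta$.

Suppose that $\mathcal E$ holds, $Y<N/2$, and there are at least $N$ centers. Then more than $N/2-1\ge U(\lambda_1)$ of the first $N-1$ centers are not $(\lambda_1,1)$-flat. For each such center $x_{T_i}$, some $t\in[T_i,T_{i+1})$ has $\|g_t\|>\eta(\lambda_1)$. Otherwise $\mathrm{cr}_{\lambda_1}(x_{T_i})=0$, and Lemma D.1 would put $x_{T_{i+1}}$ within distance $\ell$ of $x_{T_i}$.

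This gives more than $U(\lambda_1)$ gradients above $\eta(\lambda_1)$, contradicting Lemma 4.2. So on $\mathcal E\cap\{Y<N/2\}$ there are fewer than $N$ centers.

**Step 4: union bound.** On that event, a $(\lambda_2,1)$-flat iterate implies $D_i(\lambda_2)$ for some $i<N$. By (11), this has probability at most $2N\Theta^{m+1}\lambda_2/\Lambda\le2\delta/\Theta$. The total failure probability is at most $1/n+6\delta/\Theta\le1/n+\delta/10$. ∎

## E Proof of Lemma 4.7

Write $\lambda=\lambda_2$, $\eta=\eta(\lambda)$ and $\rho=\rho(\lambda)$. Put $r=\gamma\eta/10$, which lies in $[1/n,1]$.

**Step 1: $x_t$ is isolated.** On $W_t$, Lemma 4.2 gives $\|g_t\|\ge\eta/2$. Therefore $|f(x_u)-f(x_t)|\ge\gamma\eta^2/8$ for every $u\le n+1$ with $u\ne t$. On the other hand, for $y\in B(x_t,r)$,
$$|f(y)-f(x_t)|\le\eta r+\frac{r^2}{4\gamma}<\frac{\gamma\eta^2}{8}.$$
So no other iterate up to time $n+1$ lies in $B(x_t,r)$.

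**Step 2: separating the kick.** Apply Lemma 4.3 at scale $r$. Then $s\ge d^{-C_2}r^{\nu-1}\ge n^{-\nu}$. Condition on $\xi'$ and $g_0,\dots,g_{t-1}$. By Step 1, we may assume that all earlier iterates lie outside $B(x_t,r)$.

Then $v:=\nabla\zeta(x_t)$ is conditionally $\mathcal N(0,s^2I)$, and the conditioning does not change its covariance with $\zeta$. Gaussian regression gives
$$f=f^\perp+\langle v,h\rangle,\qquad h(z):=s^{-2}\operatorname{Cov}(\zeta(z),\nabla\zeta(y))\big|_{y=x_t},$$
where $f^\perp$ is conditionally independent of $v$. The function $h$ vanishes outside $B(x_t,r)$, and its Jacobian at $x_t$ is $I$.

Condition on $f^\perp$ as well, and write $f^{v}=f^\perp+\langle v,h\rangle$. All the functions $f^v$ produce the same iterates $x_0,\dots,x_t$. The next iterate is a fixed vector minus $\gamma v$. Let $\Sigma$ be the set of $v$ for which $W_t$ holds with objective $f^v$. We must bound the Gaussian measure of $\Sigma$.

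**Step 3: $\Sigma$ is thin.** Suppose that $\Sigma$ is non-empty, and fix $v^\circ\in\Sigma$. Let $H=\nabla^2f^{v^\circ}(x_t)$, and let $u_-$ be a unit eigenvector of $H$ with a negative eigenvalue. Take any $v,v'\in\Sigma$ with $v-v'$ parallel to $u_-$.

By Lemma D.1 and Step 1, both trajectories lie in $B(x_t,\rho)\setminus B(x_t,r)$ at times $t+1,\dots,t+K+1$. During this period, both are therefore GD trajectories of the single function $f^{v^\circ}$. By (1), their difference $\Delta_j$ at time $t+1+j$ satisfies
$$\Delta_0=-\gamma(v-v'),\qquad\Delta_{j+1}=(I-\gamma H-\gamma E_j)\Delta_j,\qquad\|E_j\|\le\lambda/4 .$$

Let $p_j^-$ and $p_j^+$ be the norms of the projections of $\Delta_j$ onto the negative and positive eigenspaces of $H$. The matrix $H$ has no eigenvalue in $[-\lambda,\lambda]$, and $\gamma\|H\|\le1/2$. Hence
$$p_{j+1}^--p_{j+1}^+\ge(1+\gamma\lambda)p_j^--(1-\gamma\lambda)p_j^+-\frac{\gamma\lambda}2(p_j^-+p_j^+)\ge\Big(1+\frac{\gamma\lambda}2\Big)(p_j^--p_j^+).$$
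Since $p_0^+=0$ and $\|\Delta_K\|\le2\rho\le2$, we get $\|v-v'\|\le(2/\gamma)e^{-\gamma\lambda K/4}$.

Every line parallel to $u_-$ thus meets $\Sigma$ in a set of at most this diameter. The Gaussian measure of $\Sigma$ is at most
$$\frac{e^{-\gamma\lambda K/4}}{\gamma s}\le n^{\nu+1}n^{-\nu-4}=n^{-3}.\qquad∎$$

## F Proof of Theorem 4.9

### F.1 Proof of Lemma 4.8

Put $\beta=\log(1/(\gamma\delta))$. By Assumption 3.2, $\beta\ge\max(\log d,\log L)$. Put $p=\log P$ and $b_j=\log(P/\Lambda_j)$. Then $\log\log n\le2p\le C(\log d+\log\log n)$, and
$$p\le b_0\le p+C\beta,\qquad\log\Theta_j=3p+(q-1)b_j,\qquad b_{j+1}=b_j+2\log\Theta_j .$$
Since $\eta(\lambda)=(\lambda/P)^{1+1/\alpha}$, the definitions in Section 4.5 give
$$\log\big(U(\lambda_2)(K+1)\big)\le C\big(\beta+b_J+m_J\log\Theta_J\big).$$
Recall that $m_J\le9(1+\sqrt{\log n/\log\Theta_0})$. By the AM–GM inequality, the contribution of the last term is at most $\frac12\log n+C(\log\Theta_J)^2/\log\Theta_0$. The second condition in (2) therefore holds whenever
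$$\log n\ge C\Big(\beta+b_J+\frac{(\log\Theta_J)^2}{\log\Theta_0}\Big).\tag{12}$$

*Case $\nu<3$.* Here $\log\Theta_j=3p$ and $b_J=b_0+6Jp$. The right side of (12) is at most $C(X+J\log\log n)$, where $X=\beta+J\log d$. Take $n=\lceil e^{C_3X}\rceil$. We have $J\log X\le X+J\log J\le2X$, so the right side is at most $C(1+\log C_3)X$. Thus (12) holds when $C_3$ is large.

*Case $\nu\ge3$.* Here $b_j\le\log\Theta_j\le(q+2)b_j$, so $b_J\le(2q+5)^Jb_0$. The right side of (12) is at most $C(2q+5)^{2J}(\beta+p)$. Take $n=\lceil\exp(C_3(2q+5)^{2J}\beta)\rceil$. Then $p\le C(1+\log C_3)\beta$, and (12) again holds when $C_3$ is large.

In both cases $n\ge4d$, the bound (3) holds, and $C_3$ does not depend on $C_0$.

For the first condition in (2), note that $\log n\le C(\log d)^C\beta$. Use $(\log d)^C\le C\sqrt d$, $\log(1/\gamma)\le\gamma^{-1/2}$ and Assumption 3.2 to get
$$Q^2\le Cd^{3/2}\big(\log(1/\gamma)+\log(1/\delta)\big)\le C\,C_0^{-3/2}\gamma^{-2}.$$
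Also $\gamma L\le1/C_0$. Hence $2\gamma(L+Q)\le1$ when $C_0$ is large. ∎

### F.2 Combining the Bounds

Take $n$ from Lemma 4.8, and write $\lambda=\lambda_2$, $\eta=\eta(\lambda)$ and $\rho=\rho(\lambda)$. Each coordinate of $g_0$ is Gaussian with variance $\nu/(\nu-1)\ge1$, so $\mathbb P(\|g_0\|\le\eta)\le\eta\le\delta/10$. By Lemmas 4.1, 4.6 and 4.7, outside an event of probability at most
$$n^{-3}+(1/n+\delta/10)+n^{-2}+\delta/10\le\delta,$$
all of the following hold:

- $\mathcal G$ occurs and $\|g_0\|>\eta$;
- none of $x_0,\dots,x_n$ is $(\lambda,1)$-flat;
- none of the events $W_t$ occurs.

By Lemma 4.2, at most $U(\lambda)$ of the indices $0,\dots,n$ have $\|g_t\|>\eta$. The other indices form at most $U(\lambda)$ maximal runs, each preceded by a large gradient. At the first index $t$ of a run, $\mathrm{cr}_\lambda(x_t)=0$.

Suppose that the Hessian had a negative eigenvalue at the start of every run. Since no $W_t$ occurs, every run would have length at most $K$. This would give $n+1\le U(\lambda)(K+1)$, contradicting (2). So some $t\le n$ has $\|g_t\|\le\eta$ and $\nabla^2f(x_t)\succ\lambda I$.

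By (1), $\frac\lambda2I\preceq\nabla^2f\preceq\frac1{2\gamma}I$ on $B(x_t,\rho)$. By induction, the gradient norm shrinks by a factor of at most $1-\gamma\lambda/2$ at every later step, and the total later displacement is at most $2\eta/\lambda\le\rho$. The iterates therefore converge to a critical point $x^\star\in B(x_t,\rho)$, with
$$\nabla^2f(x^\star)\succeq\tfrac\lambda2I,\qquad\|x_{t+j}-x^\star\|\le e^{-\gamma\lambda j/2}.$$
Since $t\le n$ and $\gamma\lambda/2\ge1/n$, the theorem follows. ∎

### F.3 Proof of Corollary 4.10

On the event used in Appendix F.2, the entire trajectory lies in $B(0,2n)$, where $|\xi|\le Q$ and $\|\nabla^2\xi\|\le Q$. This gives the lower bound. It also gives $\|g_t\|\ge(1-\gamma Q)^t\|g_0\|$ for all $t$. Summing the decreases,
$$\xi(x_0)-\xi(x^\star)\ge\frac\gamma2\|g_0\|^2\sum_{t\ge0}(1-\gamma Q)^{2t}\ge\frac{\|g_0\|^2}{4Q}.\qquad∎$$
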